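\documentclass[aps,pra,10pt,twocolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\TVD}{TVD}
\newcommand{\maxz}[1]{\operatorname*{max^*\!}_{#1}}

\begin{document}

\title{Bounding causal influence through a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harper \emph{et al.} proved that a causal model which nearly reproduces the data of a Bell experiment must nearly reproduce the causal influence seen in those data. We give a short proof of their theorem that uses one algebraic identity and the triangle inequality. The resulting bound is linear in the total variational distance, is at most half of the original one, holds however poor the fit, and has the best possible constant.
\end{abstract}

\maketitle

Bell's theorem \cite{Bell} says that no locally causal model accounts for all quantum correlations. In the language of \emph{causal networks} \cite{Pearl}, a classical explanation needs extra edges, and one may ask what these edges must be like. Wood and Spekkens showed that such explanations require fine tuning \cite{Wood}, and Chaves \emph{et al.} used linear programming to compute how strong the added edges must be \cite{Chaves}.

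Real data, however, are only ever matched approximately. Harper \emph{et al.} \cite{Harper} therefore studied the tradeoff between goodness of fit and causal influence. Their main theorem bounds the gap between the influence in a model and the influence in the data in terms of the distance between the two distributions. Their proof, the only one we know of, passes through three lemmas to an estimate whose denominator is a harmonic mean of model probabilities and empirical frequencies. A constrained minimization over probability distributions is then needed to remove the unknown model from that denominator.

Here we avoid both the harmonic mean and the minimization. We weight the error in each conditional distribution by the \emph{empirical} frequency of the condition alone, so that there is nothing to remove afterwards. The identity that does this is not new. It is the usual way to prove the Massera--Sch\"affer inequality for normalized vectors \cite{Massera,Maligranda}, and its consequence for conditional distributions is folklore; related estimates appear in conditional independence testing \cite{Canonne} and in learning theory \cite{Alman}. Our contribution is the observation that it gives the theorem of Ref.~\cite{Harper} directly, and in a stronger form. The proof relies on none of the results just cited.

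Section~\ref{sec:causal} fixes the notation and Sec.~\ref{sec:bounds} states the theorem. Section~\ref{sec:limits} shows that the constant is optimal and settles a discrepancy between two printed versions of the original statement. Section~\ref{sec:discussion} compares the two arguments. The entire proof is in Appendix~\ref{app:proof}.

\section{Causal models and causal influence}\label{sec:causal}

We use the definitions of Ref.~\cite{Harper}. Alice and Bob choose settings $x$ and $y$ and record outcomes $a$ and $b$, each from a finite set. An experiment yields normalized frequencies $F(a,b,x,y)$. A model $M$ yields, once its hidden variables are summed out, a distribution
\begin{equation}
P(a,b,x,y)=\Pr(a,b,x,y|M).
\end{equation}
Marginals are written by dropping arguments. The fit of the model is measured by the total variational distance
\begin{equation}
\TVD(M)=\sum_{a,b,x,y}|P(a,b,x,y)-F(a,b,x,y)|,
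\end{equation}
and its causal influence from $a$ to $b$ is
\begin{equation}\label{eq:influence}
C_{a\to b}(M)=\maxz{a,a',y}\|P(b|a,y)-P(b|a',y)\|_1 .
\end{equation}
The norm sums over $b$. The star restricts the maximum to \emph{feasible} assignments, those for which both conditions have positive probability. Replacing $P$ by $F$ defines $C_{a\to b}(F)$. Both influences lie in $[0,2]$.

Nothing below depends on the network. For an edge $a\to b$ of a general graph, read $y$ as the tuple of the other parents of $b$ that are not also its grandparents, and $x$ as the tuple of remaining variables.

\section{Analytical bounds}\label{sec:bounds}

Write $\mathcal M_\tau$ for the set of models with $\TVD(M)\le\tau$, and let
\begin{equation}\label{eq:fstar}
f^\star=\min_{a,y}F(a,y)
\end{equation}
be the frequency of the rarest condition in Eq.~\eqref{eq:influence}.

\begin{theorem}\label{thm:main}
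If $f^\star>0$, then every model $M$ satisfies
\begin{equation}\label{eq:linear}
|C_{a\to b}(F)-C_{a\to b}(M)|\le\frac{2\TVD(M)}{f^\star}.
\end{equation}
In particular, for $M\in\mathcal M_\tau$ and $\tau<2f^\star$,
\begin{equation}\label{eq:original}
|C_{a\to b}(F)-C_{a\to b}(M)|\le\frac{2\tau(4f^\star-\tau)}{f^\star(2f^\star-\tau)}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem~1 of Ref.~\cite{Harper}, as stated and proved in the appendix of that paper. Its hypothesis $0\le\tau<2f^\star$ already forces $f^\star>0$, so no assumption has been added. We prove Theorem~\ref{thm:main} in Appendix~\ref{app:proof}.

\section{Limits of the bound}\label{sec:limits}

The two examples in this section are not needed for the proof. In both, $x$ is a fair bit that is independent of all other variables under $P$ and under $F$.

\subsection{The constant}

Fix $0<\epsilon<1/4$. Let $M$ be the local model in which $a$, $y$ and $b$ are independent bits, with $a$ and $y$ fair and $P(b=1)=4\epsilon$. Obtain $F$ by moving all the weight $\epsilon$ of $(a,b,y)=(1,1,0)$ to $(0,1,0)$. Then $\TVD(M)=2\epsilon$, $f^\star=1/4-\epsilon$, and
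\begin{equation}
C_{a\to b}(M)=0,\qquad C_{a\to b}(F)=\frac{4\epsilon}{1/4+\epsilon}.
\end{equation}
The ratio of the two sides of Eq.~\eqref{eq:linear} is $(1-4\epsilon)/(1+4\epsilon)$, which tends to $1$ as $\epsilon\to0$. Hence the constant $2$ cannot be lowered.

\subsection{The minimum frequency}

The main text of Ref.~\cite{Harper} (Sec.~III of the arXiv version) announces Eq.~\eqref{eq:original} with $g^\star=\min_aF(a)$ in place of $f^\star$, whereas its appendix uses Eq.~\eqref{eq:fstar}. The version with $g^\star$ is false in general, because Bob may use one of his settings only rarely.

To see this, let $a$ be a fair bit and let $y$ be an independent bit that equals $1$ with probability $1/10$, both in the data and in the model. Let $b=0$ in the data and $b=ay$ in the model. Then $g^\star=1/2$ and $\TVD(M)=1/10$, so with $\tau=1/10$ the announced bound is $38/45$. Yet $C_{a\to b}(F)=0$ and $C_{a\to b}(M)=2$.

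The version with $g^\star$ does hold whenever $f^\star\ge g^\star/2$. This includes the ideal Bell experiment, in which $y$ is a fair bit independent of $a$ under $F$. Indeed, for $M\in\mathcal M_\tau$ and $\tau<2g^\star$, the right side of Eq.~\eqref{eq:linear} is then at most
\begin{equation}
\frac{4\tau}{g^\star}\le\frac{2\tau(4g^\star-\tau)}{g^\star(2g^\star-\tau)}.
\end{equation}

\section{Discussion}\label{sec:discussion}

Our proof shares two uses of the triangle inequality with that of Harper \emph{et al.}: passing to marginals, and passing from conditional distributions to causal influences. The difference lies in how the conditional distributions are compared. Their estimate is symmetric in $P$ and $F$, although only $F(a,y)$ is assumed to be bounded below. They must therefore also bound $P(a,y)$ below, which is the source of the restriction $\tau<2f^\star$ and of the pole in Eq.~\eqref{eq:original}. The asymmetric comparison needs no such bound. Summing over all conditions at once also gains a factor of two, since the conditions $(a,y)$ and $(a',y)$ draw on disjoint parts of the same total error.

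As a result the tradeoff takes a linear form: a model whose causal influence is smaller than that of the data by $\Delta$ must miss the data by at least $f^\star\Delta/2$. This is a worst-case statement, and it does not determine the Pareto front of a particular network and data set, which Ref.~\cite{Harper} explores numerically.

\appendix
\onecolumngrid

\section{Derivation of the bounds in Sec.~\ref{sec:bounds}}\label{app:proof}

Abbreviate a condition as $v=(a,y)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $P(v)=0$ for some $v$, then $\TVD(M)\ge F(v)\ge f^\star$, and Eq.~\eqref{eq:linear} holds because both influences lie in $[0,2]$. Otherwise every assignment is feasible for both $P$ and $F$, and we may set $d(v)=\|P(b|v)-F(b|v)\|_1$.

The definition of conditional probability gives the identity
\begin{equation}\label{eq:identity}
F(v)\bigl[P(b|v)-F(b|v)\bigr]=\bigl[P(b,v)-F(b,v)\bigr]-P(b|v)\bigl[P(v)-F(v)\bigr].
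\end{equation}
Take absolute values and sum over $b$ and $v$. Since $F(v)\ge f^\star$ and $\sum_bP(b|v)=1$,
\begin{equation}\label{eq:sum}
f^\star\sum_v d(v)\le\sum_{b,v}|P(b,v)-F(b,v)|+\sum_v|P(v)-F(v)|\le2\TVD(M).
\end{equation}
In the last step each of the two sums is at most $\TVD(M)$, by writing out the marginals and applying the triangle inequality.

For $a\ne a'$ the conditions $(a,y)$ and $(a',y)$ are distinct, so the triangle inequality and Eq.~\eqref{eq:sum} give
\begin{equation}
\Bigl|\,\|P(b|a,y)-P(b|a',y)\|_1-\|F(b|a,y)-F(b|a',y)\|_1\Bigr|\le d(a,y)+d(a',y)\le\frac{2\TVD(M)}{f^\star}.
\end{equation}
For $a=a'$ the left side vanishes. The maxima of the two norms over $a,a',y$ therefore differ by at most $2\TVD(M)/f^\star$, which is Eq.~\eqref{eq:linear}. Inequality \eqref{eq:original} follows because $\TVD(M)\le\tau$ and $(4f^\star-\tau)/(2f^\star-\tau)\ge2$ for $0\le\tau<2f^\star$.
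\end{proof}

\end{document}
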